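# Instance-Optimal Best-in-Class Regret for Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when, and by how much, an agnostic contextual bandit learner can improve on $\sqrt T$ regret against the best policy of a finite class $\Pi$. The answer is one function $G(\gamma)$ of the instance: the smallest clipping level at which a single $\gamma$-optimal mixture can compare all $\gamma$-optimal policies. An algorithm that is told nothing about the instance has regret $\sup_\gamma\min\{\gamma T,G(\gamma)\}$, up to factors logarithmic in $T$ and $|\Pi|$. This holds on every instance, for stochastic or deterministic policies and any action space. We prove a matching local minimax lower bound at every instance. It applies to all learners that play from $\Pi$, even those that know the context distribution and the approximate suboptimality of every policy. For deterministic policies, the upper bound is attained, with further logarithmic factors, using polynomially many calls to an ordinary classification oracle. Margin rates without realizability and the parametric rates under a Hölderian error bound are special cases.

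## 1 Introduction

A contextual bandit learner is often asked to compete with a given class of policies without any model of the losses. With $K$ actions and $N$ policies, the worst-case regret is about $\sqrt{KT\log N}$. Supervised learning has a well-developed theory of when an agnostic problem is easier than its worst case. Under bandit feedback, the learner must also pay to collect the data that would reveal an easy problem.

Girard et al. (2025) obtained fast best-in-class rates under an entropy condition on the log-policies and a Hölderian error bound (HEB),

$$\chi^2(\pi^\star\,\|\,\pi)\lesssim \big(R(\pi)-R(\pi^\star)\big)^\beta\qquad\text{for all }\pi\in\Pi. \tag{1}$$

Under (1), every policy collects good data about the best policy $\pi^\star$, so no exploration is needed. The condition fails for every nontrivial class of deterministic policies. Their algorithm also takes $\beta$ as input, and they leave its efficient implementation open. This raises three questions. Which instances admit fast rates? Can one algorithm find the right rate on all of them? Can it do so with a standard oracle?

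In this paper, we answer these questions for finite classes, up to logarithmic factors. We define a *design cost* $G(\gamma)$ and set

$$\mathcal R_T:=\sup_{0<\gamma\le1}\min\{\gamma T,\,G(\gamma)\}.$$

- One algorithm has regret $\widetilde O(\mathcal R_T\log N)$ on every instance. It needs no margin, overlap or realizability assumption, and no knowledge of the context distribution (Theorem 4.2).
- For deterministic policies, regret $\widetilde O(\mathcal R_T\log^2N)$ is attainable with an unconstrained cost-sensitive classification oracle (Theorem 4.3).
- Near every instance, each learner that plays from $\Pi$ has regret $\Omega(\mathcal R_T)$. For deterministic policies this extends to arbitrary learners, unless the policy values themselves rule out realizability (Theorem 4.5).

In particular, the condition that governs the rate $T^{(1-\beta)/(2-\beta)}$ is $G(\gamma)\lesssim\gamma^{\beta-1}$. It is equivalent to (1) when all importance ratios are bounded.

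**Organization.** Section 2 reviews earlier work and Section 3 fixes notation. Section 4 presents the algorithm, the main theorems and their consequences. Section 5 reduces regret to the construction of a design, and Section 6 gives two constructions. The appendices prove the lower bound and the estimates of $G$.

## 2 Related literature

The worst-case rate is attained by Exp4 (Auer et al., 2002), and with an oracle by Dudík et al. (2011) and Agarwal et al. (2014). Recent oracle-efficient algorithms obtain small-loss bounds (Marinov, 2027) and handle adversarial losses (Banihashem and Hajiaghayi, 2026).

Earlier agnostic instance-dependent bounds involve the smallest policy gap (Langford and Zhang, 2007; Dann et al., 2023), a zooming coefficient (Krishnamurthy et al., 2020), or a $\chi^2$-diameter or capacity of the class (Metelli et al., 2021; Eldowa et al., 2024). Foster et al. (2021) use disagreement coefficients under realizability. The lower bounds in these works concern particular families of instances.

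Asymptotic instance optimality originates with Graves and Lai (1997), and $G$ is a finite-accuracy relative of their program. Lattimore and Szepesvári (2017) showed that it can require playing clearly suboptimal actions. Wagenmaker and Foster (2023) give finite-time results for realizable model classes. Our benchmark is local minimax risk, in the spirit of Cai and Low (2015).

Two works are closest to ours. Wagenmaker et al. (2021) minimize regret in linear and combinatorial bandits by halving an accuracy parameter and solving a gap-weighted design problem in each epoch. We use this outer loop. Their bounds depend on the dimension, which here is the number of context–action pairs and may be infinite. Li et al. (2022) characterize the instance-dependent *sample complexity* of agnostic policy identification. They assume an offline set of contexts, and their oracle model includes a constrained oracle. In our problem, exploration is charged, the design must be learned within the regret budget, and the oracle is unconstrained.

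Our estimator is a variant of implicit exploration (Neu, 2015), used with centering and pessimism as in Girard et al. (2025). We also use the game-solving method of Freund and Schapire (1999), and the sparsification argument of Dudík et al. (2011) and Agarwal et al. (2014).

## 3 Problem Setup

In round $t$ the learner sees an independent context $X_t\sim P_X$, takes an action $A_t$, and observes a loss $Y_t\in[-1,0]$. The loss is drawn from a fixed kernel with mean $\mu(X_t,A_t)$. An *instance* $\nu$ consists of $P_X$ and this kernel.

The class $\Pi$ contains $N$ policies. Each has a density $\pi(a\mid x)$ with respect to a reference measure $da$, which is counting measure when there are $K<\infty$ actions. Write

$$\langle f\rangle:=\mathbb E\int f(X,a)\,da,\qquad R(q):=\langle q\mu\rangle,\qquad \Delta(q):=R(q)-R(\pi^\star),$$

where $\pi^\star$ minimizes $R$ over $\Pi$. We call $\Delta(\pi)$ the *gap* of $\pi$ and put $\Pi_\gamma:=\{\pi\in\Pi:\Delta(\pi)\le\gamma\}$. The instance is *realizable* if $\pi^\star$ minimizes $R$ over all action kernels.

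A *mixture* is a kernel $q=\sum_\pi Q(\pi)\pi$, where $Q$ is a distribution on $\Pi$. A *proper* learner chooses a mixture $q_t$ from the past, and plays it by drawing a policy from $Q_t$. This is the protocol of Girard et al. (2025), with randomization allowed. An *arbitrary* learner may choose any kernel $q_t$. In both cases,

$$\mathrm{Regret}_T:=\sum_{t=1}^T\Delta(q_t).$$

Fix $T\ge2$ and $\delta\in(0,1)$, and set

$$\Gamma:=\{2^{-m}:m=0,\dots,\lfloor\log_2T\rfloor\},\qquad L:=\log\frac{32N|\Gamma|^2}{\delta},\qquad c:=2^{-15}.$$

The symbol $\lesssim$ hides universal constants, and $0/0:=0$.

## 4 Pessimistic Learning with Optimal Design

For policies $\pi,\pi'$ and a function $b\ge0$, put $d:=|\pi-\pi'|$ and

$$\psi(\pi,\pi';b)(x):=\int\frac{d^2}{d+b}(x,a)\,da,\qquad \Psi(\pi,\pi';b):=\Big\langle\frac{d^2}{d+b}\Big\rangle .$$

Both lie in $[0,2]$, and both are convex and nonincreasing in $b$. Suppose we estimate $R(\pi)-R(\pi')$ from data logged by $q$, smoothly clipping the weight $(\pi-\pi')/q$ at level $B$. Section 5 shows that the bias is at most $\Psi(\pi,\pi';Bq)$ and the variance is at most $B\,\Psi(\pi,\pi';Bq)$.

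**Definition 4.1 (Design cost).** For $\gamma>0$, $G(\gamma)$ is the least $B\ge1$ for which some mixture $q$ satisfies

$$\Delta(q)\le\gamma\qquad\text{and}\qquad\max_{\pi,\pi'\in\Pi_\gamma}\Psi(\pi,\pi';Bq)\le c\gamma .$$

The uniform mixture on $\Pi_\gamma$ gives $\Psi\le2N/B$, so $G$ is finite. The minimum is attained by compactness and dominated convergence. Note that $G$ depends on the instance only through $P_X$ and the gaps, and that $G(\gamma)\le G(1)$ for $\gamma\ge1$.

Playing such a $q$ for $B/\gamma$ rounds costs at most $B$ and compares any two policies in $\Pi_\gamma$ to within a fraction of $\gamma$. The clipping level is therefore also the price of improving on accuracy $\gamma$.

Our algorithm keeps an incumbent policy $\hat\pi$ and a pessimistic bound $U(\pi)$ on each gap. It calls a routine $\mathrm{Design}$, constructed in Section 6, which plays $\hat\pi$ for some rounds and then either returns a mixture or rejects.

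> **Algorithm 1: Pessimistic Learning with Optimal Design (PLOD)**
>
> Start with any $\hat\pi\in\Pi$ and $U\equiv1$. For $\gamma=1,\frac12,\frac14,\dots$, until round $T$:
>
> 1. Call $\mathrm{Design}(\gamma,\hat\pi,U,B)$ for $B=1,2,4,\dots$ until it returns a mixture $q$.
> 2. Play $q$ for $n=\lceil128LB/\gamma\rceil$ rounds. From these rounds define
> $$\widehat D(\pi):=\frac1n\sum_{i=1}^n\Big[\frac{B(\pi-\hat\pi)}{|\pi-\hat\pi|+Bq}(X_i,A_i)\,Y_i+2\psi(\pi,\hat\pi;Bq)(X_i)\Big].$$
> 3. Update $\hat\pi\leftarrow\arg\min_\pi\widehat D(\pi)$ and $U\leftarrow\min\{U,\widehat D+2\gamma\}$.

### 4.1 Main regret bounds

**Theorem 4.2 (Upper bound).** For every finite class and every instance, PLOD with the routine of Section 6.1 satisfies, with probability at least $1-\delta$,

$$\mathrm{Regret}_T\lesssim\sum_{\gamma\in\Gamma}\min\{\gamma T,\,L\,G(\gamma)\}\lesssim L\log T\cdot\mathcal R_T .$$

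A *classification oracle* takes contexts $x_i$ and cost vectors $w_i\in\mathbb R^K$, and returns a minimizer of $\sum_iw_i(\pi(x_i))$ over $\Pi$.

**Theorem 4.3 (Oracle efficiency).** Let the policies be deterministic, with $K$ actions. PLOD with the routine of Section 6.2 uses $\mathrm{poly}(T,K)$ oracle calls, policy evaluations and arithmetic operations. On every instance, with probability at least $1-\delta$,

$$\mathrm{Regret}_T\lesssim L^2\log(KT)\log T\cdot\mathcal R_T .$$

The lower bound uses instances that have nearly the same gaps as $\nu$.

**Definition 4.4 (Neighbors).** An instance $\nu'$ with gaps $\Delta'$ is an *$(\varepsilon,\kappa)$-neighbor* of $\nu$ if it has the same $P_X$ and

$$\Delta(\pi)/\kappa-\varepsilon\le\Delta'(\pi)\le\Delta(\pi)+\varepsilon\qquad\text{for all }\pi\in\Pi .$$

A learner that knows $\nu$ can ignore its data, play $\pi^\star$, and incur regret at most $\varepsilon t$ on every such neighbor. The next theorem shows that before time $G(\gamma)/\gamma$, no learner improves on this by more than a constant factor at all scales $\varepsilon\ge\gamma$.

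**Theorem 4.5 (Lower bound).** Fix any finite class, any instance $\nu$, a scale $\gamma\in(0,1]$, and an integer $t\ge1$ with $\max\{1,\gamma t\}<G(\gamma)$. The learner may depend on all of these.

1. For every proper learner, there are $\varepsilon\ge\gamma$ and an $(\varepsilon,\kappa)$-neighbor $\nu'$, with $\kappa\lesssim\log(2/\gamma)$, such that
$$\mathbb E_{\nu'}\big[(\mathrm{Regret}_t)_+\big]\ge2^{-10}c\,\varepsilon t .$$
2. If the policies are deterministic and $K<\infty$, one can take $\varepsilon=\gamma$ and $\kappa=128/c$.
3. If, in addition, some realizable instance has the same $P_X$ and gaps as $\nu$, then part 2 holds for arbitrary learners.

To compare the bounds, suppose $\mathcal R_T\ge2$. Choose $\gamma$ with $\min\{\gamma T,G(\gamma)\}>\mathcal R_T/2$ and set $t=\lfloor\mathcal R_T/(2\gamma)\rfloor\le T$. Theorem 4.5 gives regret $\Omega(\mathcal R_T)$ by time $t$. The regret of a proper learner never decreases, so the bound persists at time $T$.

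Some dependence on $\log N$ must separate the two bounds. Indeed, $\mathcal R_T\lesssim\sqrt{KT}$ by Proposition 4.7 below, whereas the minimax regret is $\Omega(\sqrt{KT\log N/\log K})$ (Agarwal et al., 2012).

### 4.2 Discussion of the design cost

**Corollary 4.6 (The condition for fast rates).** Let $\beta\in[0,1]$, and suppose $G(\gamma)\le A\gamma^{\beta-1}$ for all $\gamma\in\Gamma$. Without knowing $A$ or $\beta$, PLOD has, with probability at least $1-\delta$,

$$\mathrm{Regret}_T\lesssim\begin{cases}\dfrac{1}{1-\beta}\,(AL)^{\frac1{2-\beta}}\,T^{\frac{1-\beta}{2-\beta}},&\beta<1,\\[2mm] AL\log T,&\beta=1.\end{cases}$$

Conversely, if $G(\gamma)>\gamma^{\beta-1}$ at some $\gamma\le1$, then every proper learner has expected regret $\Omega(t^{(1-\beta)/(2-\beta)})$ at time $t=\lfloor\gamma^{\beta-2}\rfloor$ on a neighbor given by Theorem 4.5.

*Proof.* Split the sum in Theorem 4.2 at $\gamma=(AL/T)^{1/(2-\beta)}$ and sum the two geometric series. For $\beta=1$, bound each term by $AL$. The converse is Theorem 4.5. ∎

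Let $D_\gamma$ be the set of contexts on which the policies of $\Pi_\gamma$ do not all agree.

**Proposition 4.7.** With $K$ actions, $G(\gamma)\le1\vee 2K\,P_X(D_\gamma)/(c\gamma)$.

The proof is in Appendix B. A single algorithm therefore has all of the following guarantees.

- Its regret is always $O(\sqrt{KTL})$.
- If the best policy is unique and the smallest positive gap is $\Delta_{\min}$, its regret is $O(L(K/\Delta_{\min}+\log T))$.
- Suppose the agnostic Tsybakov condition $P_X(\pi\ne\pi^\star)\le A\Delta(\pi)^\beta$ holds and the disagreement coefficient is $\vartheta$, so that $P_X(D_\gamma)\le\vartheta A\gamma^\beta$. Then the regret is $\widetilde O(T^{(1-\beta)/(2-\beta)})$, with neither realizability nor overlap.

The design cost can be much smaller than these estimates.

**Example 4.8 (A suboptimal policy that lowers regret).** Take two actions and contexts $0,1,\dots,M$, with $M\ge4$, $P_X(0)=\frac12$, and $P_X(i)=\frac1{2M}$ for $i\ge1$. The policies are $\pi_0\equiv0$, $\pi_i(x)=\mathbf 1\{x=i\}$ for $i\ge1$, and $\bar\pi\equiv1$. With $g=M^{-1/2}$, set

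$$\mu(\cdot,0)=-\tfrac12,\qquad\mu(0,1)=2g-1,\qquad\mu(i,1)=0\quad(i\ge1).$$

Then $\pi^\star=\pi_0$, $\Delta(\pi_i)=\frac1{4M}$, and $\Delta(\bar\pi)=g$.

For $\gamma\ge g$, Proposition 4.7 gives $G(\gamma)\lesssim\sqrt M$. For $\gamma<\frac1{4M}$, we have $G(\gamma)=1$. In between, mix $\bar\pi$ into $\pi_0$ with weight $\gamma/(2g)$. This gives $\Psi\le4g/(MB\gamma)$ for all pairs in $\Pi_\gamma$, so again $G(\gamma)\lesssim\sqrt M$. With $M=\sqrt T$, the regret is $\widetilde O(T^{1/4})$, while the gap and disagreement bounds give only $\widetilde O(\sqrt T)$.

Now delete $\bar\pi$. Every mixture has $q(1\mid i)\le1/M$ for some $i\ge1$, so $\Psi(\pi_i,\pi_0;Mq)\ge\frac1{4M}$. Hence $G(\frac1{4M})>M$ and $\mathcal R_T\asymp\sqrt T$, although the Tsybakov condition now holds with $\beta=1$ and $A=2$.

### 4.3 Discussion of the Hölderian error bound

Condition (1) was introduced by Zenati et al. (2023). In our notation, $\chi^2(\pi^\star\|\pi)=\langle(\pi-\pi^\star)^2/\pi\rangle$.

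**Proposition 4.9.** Suppose $\Pi$ splits into $J$ groups, and $\pi\le\rho\pi'$ whenever $\pi$ and $\pi'$ are in the same group.

1. If $\chi^2(\pi^\star\|\pi)\le A\Delta(\pi)^\beta$ on $\Pi$, then $G(\gamma)\le1\vee4J\rho A\gamma^{\beta-1}/c$.
2. If $J=1$, then $\chi^2(\pi^\star\|\pi)\le2c\rho\,\gamma\,G(\gamma)$ for all $\pi\in\Pi_\gamma$.

The proof is in Appendix B. Thus, when importance ratios are bounded, the HEB is necessary as well as sufficient in the sense of Corollary 4.6.

Part 1 also recovers the parametric rates of Girard et al. (2025), without knowledge of $\beta$. Their parametric entropy condition gives $J=O(1)$ and $\rho=e^2$. It also gives a subclass of size $\mathrm{poly}(T)$ that approximates every $\log\pi$ to within $1/T$. Running PLOD on this subclass adds at most $2$ to the regret. For $\gamma\ge1/T$, the proof of part 1 applies to the subclass with $3A$ in place of $A$. Our constant depends on $J$, whereas theirs depends on $\log J$. Their learner, however, is promised that (1) holds.

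### 4.4 Discussion of the lower bound

**Neighbors are not much harder than $\nu$.** Write $G^\nu_c$ to display the instance and the tolerance in Definition 4.1. For an $(\varepsilon,\kappa)$-neighbor $\nu'$ with $\kappa\ge1$,

$$G_c^{\nu'}(\gamma)\le4\kappa\,G^\nu_{c/(2\kappa)}(2\kappa\gamma)\qquad\text{for all }\gamma\ge2\varepsilon. \tag{2}$$

To see this, note that $\Delta'(\pi)\le\gamma$ implies $\Delta(\pi)\le2\kappa\gamma$. Take the design for the right-hand side and mix it into $\pi^\star$ with weight $1/(4\kappa)$. The resulting mixture has $\Delta'\le\gamma/2+\varepsilon\le\gamma$, and multiplying $B$ by $4\kappa$ restores the bound on $\Psi$.

By (2), the guarantee of PLOD holds across the neighborhood, up to an additive $O(\varepsilon T)$, a factor $\kappa$, and a smaller tolerance. In the upper estimates of Sections 4.2 and 4.3, the smaller tolerance costs one more factor of order $\kappa$. We do not claim such a comparison between tolerances for every instance.

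**Arbitrary learners.** Part 3 of Theorem 4.5 needs some hypothesis. Partition the contexts into finitely many *cells* on which all the deterministic policies are constant. The cell-constant means $\mu'$ with the given gaps form a compact convex set. If none is realizable, then $\min_{\mu'}\max_q\langle(\pi^\star-q)\mu'\rangle>0$. By the minimax theorem, one kernel $q$ then beats the entire class on every instance with these gaps. A learner told the gaps could play it and have negative regret.

## 5 A master theorem for design-based learning

This section separates the regret analysis from the construction of designs. Call $(\gamma,\hat\pi,U)$ *valid* if $U\le1$ and

$$\Delta(\hat\pi)\le\gamma,\qquad \Delta(\pi)\vee\gamma\le U(\pi)\le8\big(\Delta(\pi)\vee\gamma\big)\quad\text{for all }\pi\in\Pi. \tag{3}$$

The routine may behave arbitrarily on invalid input.

**Condition 5.1 (Design routine).** There are $\Lambda\ge1$ and a function $H\ge1$ such that the following holds for valid input. The routine plays $\hat\pi$ for a predetermined number of rounds between $B$ and $\Lambda LB/\gamma$. If these rounds fit within the horizon, then with conditional probability at least $1-4Ne^{-L}$:

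- *Soundness:* any returned $q$ satisfies $\Delta(q)\le100\gamma$ and $\Psi(\pi,\hat\pi;Bq)\le\gamma/16$ for all $\pi\in\Pi_\gamma$.
- *Completeness:* the routine does not reject if $B\ge H(\gamma)$.

**Theorem 5.2 (Regret bound).** Under Condition 5.1, with probability at least $1-\delta$,

$$\mathrm{Regret}_T\lesssim\sum_{\gamma\in\Gamma}\min\{\gamma T,\,\Lambda L\,H(\gamma)\}.$$

*Proof.* The initial triple is valid. We show that each epoch preserves validity, and then bound its cost.

*Step 1: estimation.* Fix $\pi$, and write $d=|\pi-\hat\pi|$, $\Psi=\Psi(\pi,\hat\pi;Bq)$ and $D=R(\pi)-R(\hat\pi)$. Write a summand of $\widehat D(\pi)$ as $W=Z+2\psi$, where $Z$ is the importance-weighted term. Then $|Z|\le B$, and

$$|D-\mathbb EZ|=\Big|\Big\langle\frac{(\pi-\hat\pi)\mu\,d}{d+Bq}\Big\rangle\Big|\le\Psi,\qquad \mathbb EZ^2\le\Big\langle\frac{B^2q\,d^2}{(d+Bq)^2}\Big\rangle\le B\Psi .$$

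Since $0\le\psi\le2$ and $B\ge1$, it follows that

$$\mathbb EW-D\in[\Psi,3\Psi],\qquad|W|\le5B,\qquad\mathbb EW^2\le18B\Psi .$$

By Bernstein's inequality and a union bound, with probability at least $1-2Ne^{-L}$, every $\pi$ satisfies

$$|\widehat D(\pi)-\mathbb EW|\le\sqrt{\frac{36B\Psi L}{n}}+\frac{7BL}{n}\le\Psi+\frac{16BL}{n}\le\Psi+\frac\gamma8 .$$

Combined with soundness, this gives

$$\widehat D(\pi)\ge D-\frac\gamma8\ \text{ on }\Pi,\qquad\widehat D(\pi)\le D+\frac{3\gamma}8\ \text{ on }\Pi_\gamma. \tag{4}$$

*Step 2: validity.* Apply (4) to the minimizer of $\widehat D$ and to $\pi^\star$. This shows that the new incumbent has gap at most $\gamma/2$.

Next, $\Delta(\pi)-\gamma\le D\le\Delta(\pi)$. So (4) gives $\widehat D(\pi)+2\gamma\ge\Delta(\pi)+\gamma/2$ on $\Pi$, and $\widehat D(\pi)+2\gamma\le4\gamma$ on $\Pi_\gamma$. Outside $\Pi_\gamma$, we already have $U\le8\Delta$. Hence (3) holds at scale $\gamma/2$.

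*Step 3: accounting.* A completed epoch lasts at least $2/\gamma$ rounds, so only epochs with $\gamma\in\Gamma$ begin. Each completes at most $|\Gamma|$ calls to the routine. The total failure probability is therefore at most $6|\Gamma|^2Ne^{-L}\le\delta$.

On the success event, no level above $2H(\gamma)$ is tried. The epoch thus lasts $O(\Lambda LH(\gamma)/\gamma)$ rounds, and at most $T$ rounds. Each round costs at most $100\gamma$. ∎

## 6 Regret analysis

We now verify Condition 5.1 in two ways. The main difficulty is that $P_X$ is unknown. A design at level $B$ must be found and certified from about $LB/\gamma$ contexts, since each context costs up to $\gamma$ in regret.

We use the following standard inequalities. Let $\xi_1,\dots,\xi_n\in[0,2]$ be adapted, with conditional means $m_i$. For any $y>0$, each of

$$\sum_i\xi_i\le2\sum_im_i+2y,\qquad\sum_im_i\le2\sum_i\xi_i+4y \tag{5}$$

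fails with probability at most $e^{-y}$. They follow from Markov's inequality and the conditional bounds $\mathbb E\,e^{\pm\xi_i/2}\le\exp((e^{\pm1}-1)m_i/2)$.

### 6.1 Design by exponential weights

Let

$$S:=\{\pi:U(\pi)\le8\gamma\},\qquad\mathcal Q:=\{Q:\mathbb E_QU\le72\gamma\}.$$

By (3), $\Pi_\gamma\subseteq S\subseteq\Pi_{8\gamma}$ and $\mathcal Q$ is nonempty.

The routine plays $\hat\pi$ for $n=\lceil2^{11}LB/\gamma\rceil$ rounds. On the observed contexts, it simulates a game between a designer $Q\in\mathcal Q$ and a challenger $P$ on $S$. The payoff is

$$f_i(Q,\pi):=\psi(\pi,\hat\pi;Bq)(X_i),\qquad f_i(Q,P):=\mathbb E_{\pi\sim P}f_i(Q,\pi).$$

Let $P_1$ be uniform on $S$, and let $Q_1$ be the KL projection of the uniform distribution onto $\mathcal Q$. With $d_\pi=|\pi-\hat\pi|$, the negative gradient of $f_i(\cdot,P_i)$ at $Q_i$ is

$$r_i(\pi'):=\mathbb E_{\pi\sim P_i}\int\frac{B\pi'\,d_\pi^2}{(d_\pi+Bq_i)^2}(X_i,a)\,da .$$

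Update $P_{i+1}(\pi)\propto P_i(\pi)e^{f_i(Q_i,\pi)/2}$. Let $Q_{i+1}$ be the KL projection onto $\mathcal Q$ of the distribution proportional to $Q_ie^{r_i/(2B)}$.

Finally, put $F:=\sum_if_i(Q_i,P_i)$. Return $\bar q=\frac1n\sum_iq_i$ if $F\le n\gamma/128$, and reject otherwise.

**Proposition 6.1.** This routine satisfies Condition 5.1 with $\Lambda=O(1)$ and $H(\gamma)=G(8\gamma)$.

*Proof. Soundness.* Since $\mathcal Q$ is convex, $\Delta(\bar q)\le72\gamma$. For each $\pi\in S$, the update of $P_i$ gives

$$\frac12\sum_if_i(Q_i,\pi)\le\log N+\sum_i\log\mathbb E_{P_i}e^{f_i(Q_i,\cdot)/2}\le L+F .$$

The context $X_i$ is independent of $(Q_i,P_i)$. By convexity and (5), with probability at least $1-Ne^{-L}$, all $\pi\in S$ satisfy

$$n\Psi(\pi,\hat\pi;B\bar q)\le\sum_i\Psi(\pi,\hat\pi;Bq_i)\le4F+8L .$$

If the routine returns $\bar q$, the right-hand side is at most $n\gamma/16$.

*Completeness.* The gradient has two useful properties, neither of which requires bounded density ratios:

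$$0\le r_i\le B,\qquad\mathbb E_{Q_i}r_i\le f_i(Q_i,P_i). \tag{6}$$

The first uses $\int\pi'\,da=1$, and the second uses $Bq_i\le d_\pi+Bq_i$.

Let $\eta=1/(2B)$. By (6), $\log\mathbb E_{Q_i}e^{\eta r_i}\le\frac32\eta\,\mathbb E_{Q_i}r_i$. For any $Q^*\in\mathcal Q$, the Pythagorean inequality for KL projections gives $\mathrm{KL}(Q^*\|Q_1)\le\log N$ and

$$\mathrm{KL}(Q^*\|Q_{i+1})\le\mathrm{KL}(Q^*\|Q_i)-\eta\,\mathbb E_{Q^*}r_i+\tfrac32\eta\,\mathbb E_{Q_i}r_i .$$

Summing over $i$, and using convexity of $f_i(\cdot,P_i)$ together with (6), we obtain

$$F-\sum_if_i(Q^*,P_i)\le\sum_i\big(\mathbb E_{Q^*}r_i-\mathbb E_{Q_i}r_i\big)\le2BL+\frac F2. \tag{7}$$

Suppose $B\ge G(8\gamma)$, and let $Q^*$ be an optimal design at scale $8\gamma$. By (3), $\mathbb E_{Q^*}U\le8(8\gamma+\gamma)$, so $Q^*\in\mathcal Q$. Each $f_i(Q^*,P_i)$ has conditional mean at most $8c\gamma$. By (5) and (7), with probability at least $1-e^{-L}$,

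$$F\le32c\gamma n+8BL\le n\gamma/128 .\qquad∎$$

Theorem 4.2 follows from Theorem 5.2 by shifting the index of the sum and using $G(\gamma)\le G(1)$ for $\gamma\ge1$.

### 6.2 Design with a classification oracle

For deterministic policies, $\psi(\pi,\hat\pi;Bq)(x)=\psi_q(x,\pi(x))$, where

$$\psi_q(x,a):=\mathbf 1\{a\ne\hat\pi(x)\}\Big[\frac1{1+Bq(a\mid x)}+\frac1{1+Bq(\hat\pi(x)\mid x)}\Big].$$

Each summand of $\widehat D(\pi)$ depends on $\pi$ only through $\pi(X_i)$, so the incumbent is updated with one oracle call. We store $U=\min_jU^j$ as a list consisting of the constant $1$ and the past functions $\widehat D+2\gamma$. Each $U^j$ is a classification objective with $|U^j|\le7T$.

The routine sets

$$s=\lceil8B\log(4KT)\rceil,\qquad n=\lceil2^{14}sL/\gamma\rceil,$$

and collects $n$ contexts by playing $\hat\pi$. We may assume $n\le T$, so that $B$, $L$ and $1/\gamma$ are at most $T$. Write $\widehat\Psi(\pi;q):=\frac1n\sum_i\psi_q(X_i,\pi(X_i))$. Given $q$, call $\pi$

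- a *violator* if $U(\pi)\le8\gamma$ and $\widehat\Psi(\pi;q)>\gamma/128$;
- a *witness* if $U(\pi)\le16L\gamma$ and $\widehat\Psi(\pi;q)\ge2^{-11}U(\pi)$.

We seek a cheap mixture with no violator. Finding a violator is a constrained problem. Its Lagrangian relaxation can return very suboptimal policies, and evaluating those to accuracy $\gamma$ would destroy the fast rate. We exclude them with random constraints, in the spirit of the $\varepsilon$-net sampling of Haussler and Welzl (1987).

**Lemma 6.2 (Search by random constraints).** There is a randomized search using $O(|\Gamma|^2)$ oracle calls that finds a witness with probability at least $1/10$ whenever a violator exists.

*Proof.* Do the following for each $v\in\{2^k\gamma/128:k\ge0\}$ with $v\le2$. Forbid each pair $(i,a)$ independently with probability

$$1-\exp\big(-\psi_q(X_i,a)/(nv)\big).$$

Call $\pi$ *allowed* if no pair $(i,\pi(X_i))$ is forbidden. This has probability exactly $\exp(-\widehat\Psi(\pi;q)/v)$. For each $j$, maximize

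$$\widehat\Psi(\pi;q)-\frac v{16\gamma}U^j(\pi)$$

over allowed policies. This is one oracle call, with a sufficiently large cost on forbidden pairs. Check whether any returned policy is a witness.

Let $\pi^\circ$ be a violator, and take $v$ with $v<\widehat\Psi(\pi^\circ;q)\le2v$. With probability at least $e^{-2}-Ne^{-L}>1/10$, the policy $\pi^\circ$ is allowed and no policy with $\widehat\Psi\ge Lv$ is allowed. For the $j$ with $U^j(\pi^\circ)=U(\pi^\circ)$, the maximum is then positive. The maximizer therefore satisfies

$$\frac v{16\gamma}U(\pi)\le\widehat\Psi(\pi;q)<Lv .$$

Since $v\ge\gamma/128$, it is a witness. ∎

We also use the online conditional gradient method (Hazan and Kale, 2012; Hazan, 2016, Chapter 7). On a compact convex set of diameter $D_0$, this deterministic algorithm makes one linear optimization per step. Its iterates are convex combinations of the starting point and the points returned. Against any convex losses with gradient norms at most $C_0$, its regret after $I$ steps is $O(C_0D_0I^{3/4})$.

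We run it on the polytope

$$\mathcal Z:=\mathrm{conv}\Big\{\big((\pi(a\mid X_i))_{i,a},\,U^j(\pi)\big):\pi\in\Pi,\ j\Big\}\subset\mathbb R^{nK+1}.$$

Linear optimization over $\mathcal Z$ takes one oracle call for each $j$. An iterate $z=(q,u)$ comes with a distribution $Q$ that induces $q$ and has $\mathbb E_QU\le u$. The routine proceeds as follows.

1. At the current iterate, if $u>25\gamma$, supply the loss $(q',u')\mapsto u'/\gamma$ and take the next step.
2. Otherwise, run the search of Lemma 6.2 independently $\lceil10(L+\log I)\rceil$ times. If it finds a witness $\pi$, supply the loss $(q',u')\mapsto2^{12}\widehat\Psi(\pi;q')/U(\pi)$ and take the next step.
3. If it finds no witness, leave the loop and draw $s$ independent policies from $Q$. Return their uniform mixture $\tilde q$ if their average $U$ is at most $100\gamma$ and $1+B\tilde q\ge(1+Bq)/2$ at every $(X_i,a)$. Make up to $\lceil2L\rceil$ attempts, and reject if all fail.
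4. Reject if $I$ losses have been supplied.

The losses are convex, with $C_0=O(T^2)$, and $D_0=O(T)$. We can thus fix $I=\mathrm{poly}(T)$ so that the regret of the conditional gradient method is less than $I$.

**Proposition 6.3.** This routine satisfies Condition 5.1 with $\Lambda=O(\log(KT))$ and

$$H(\gamma)=\sum_{g\in\Gamma,\ \gamma\le g\le32L\gamma}\frac g\gamma\,G(g).$$

*Proof. Soundness.* A returned mixture has $\Delta(\tilde q)\le100\gamma$, by (3). By Lemma 6.2 and a union bound over the $I$ steps, the loop ends at an iterate with a violator with probability at most $e^{-L}$. Otherwise, every $\pi\in\Pi_\gamma$ satisfies

$$\widehat\Psi(\pi;\tilde q)\le2\widehat\Psi(\pi;q)\le\gamma/64 .$$

Apply (5) with $y=(s+1)L$ to each of the $N^{s+1}$ choices of $\pi$ and of the $s$ policies forming $\tilde q$. With probability at least $1-Ne^{-L}$, this gives, for all $\pi\in\Pi_\gamma$,

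$$\Psi(\pi,\hat\pi;B\tilde q)\le2\widehat\Psi(\pi;\tilde q)+\frac{4(s+1)L}n\le\frac\gamma{16}.$$

*Completeness.* Let $B\ge H(\gamma)$. For each $g$ in the sum defining $H(\gamma)$, let $q_g$ be an optimal design at scale $g$. Form $q^*$ by giving weight $G(g)/B$ to each $q_g$ and the remaining weight to $\hat\pi$. Then

$$\Delta(q^*)\le\sum_g\frac{g\,G(g)}B+\gamma\le2\gamma .$$

By (3), $\mathcal Z$ contains a point $z^*=(q^*,u^*)$ with $u^*\le24\gamma$.

Suppose $U(\pi)\le16L\gamma$, and take the dyadic $g$ with $U(\pi)\le g<2U(\pi)$. This $g$ appears in the sum, both $\pi$ and $\hat\pi$ lie in $\Pi_g$, and $Bq^*\ge G(g)q_g$. Hence $\Psi(\pi,\hat\pi;Bq^*)\le2cU(\pi)$.

The mixture $q^*$ does not depend on the new contexts. By (5), with probability at least $1-Ne^{-L}$, all such $\pi$ satisfy

$$\widehat\Psi(\pi;q^*)\le4cU(\pi)+2L/n\le2^{-12}U(\pi).$$

On this event, every supplied loss is larger at the current iterate than at $z^*$ by at least $1$. Supplying $I$ losses would contradict the choice of $I$, so the routine reaches step 3.

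In that step, the inequality $1+B\tilde q\ge(1+Bq)/2$ is automatic where $Bq<1$. At any other entry, a Chernoff bound shows that it fails with probability at most $e^{-s/(8B)}\le1/(4KT)$. There are at most $KT$ entries. By Markov's inequality, the average $U$ exceeds $100\gamma$ with probability at most $1/4$. Each attempt thus succeeds with probability at least $1/2$, and all attempts fail with probability at most $e^{-L}$. ∎

*Proof of Theorem 4.3.* The computational bound follows from the description above. For the regret, exchanging the order of summation gives

$$\sum_{\gamma\in\Gamma}\min\{\gamma T,H(\gamma)\}\le\sum_{g\in\Gamma}\min\{gT,G(g)\}\sum_{\substack{\gamma\in\Gamma\\ g/(32L)\le\gamma\le g}}\frac g\gamma\le64L\,|\Gamma|\,\mathcal R_T .$$

Now apply Theorem 5.2 and Proposition 6.3. ∎

## 7 Conclusion

For finite policy classes, best-in-class regret is governed by the cost of comparing the near-optimal policies with one another. A learner that knows nothing about the instance can pay this cost up to logarithmic factors, and a learner that knows its approximate gaps cannot avoid it. For deterministic policies, an ordinary classification oracle suffices.

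The bounds differ by a factor of order $\log N\log T$, and by $\log^2N$ times logarithms of $KT$ with an oracle. Discretizing a class of polynomial entropy makes this difference polynomial. Our results therefore do not characterize such classes, and they do not recover the nonparametric rates of Girard et al. (2025). The optimal regret of arbitrary learners, when the gaps rule out realizability, is also left open here.

## Appendix A. Proof of the lower bound (Theorem 4.5)

Put $B=\max\{1,\gamma t\}$ and $\theta=c/128$, so that $1\le B<G(\gamma)$. All instances constructed below have context law $P_X$ and losses in $\{-1,0\}$, so they are specified by their means. The base instance $\nu_0$ has mean

$$\mu_0:=-\tfrac12+\theta\big(\mu+\tfrac12+\tilde p\big),$$

where the function $\tilde p$, with values in $[0,8/c]$, is chosen in Step 1. Thus $\mu_0\in[-\frac58,-\frac38]$. Write $\Delta_0$ for the gaps of $\nu_0$, and let $\bar q=\mathbb E_{\nu_0}[\frac1t\sum_{i\le t}q_i]$.

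In both constructions, $\pi^\star$ remains optimal, every kernel available to the learner has $\Delta_0(q)\ge0$, and

$$\theta\Delta(\pi)\le\Delta_0(\pi)\le\theta\big(2\Delta(\pi)+\gamma\big)\qquad\text{for all }\pi\in\Pi. \tag{8}$$

So $\nu_0$ is a $(\gamma,1/\theta)$-neighbor. If $\Delta_0(\bar q)\ge\theta\gamma$, the theorem holds with $\nu'=\nu_0$. Assume from now on that $\Delta_0(\bar q)<\theta\gamma$.

**Step 1: an unresolved pair.** We find $\pi_1,\pi_2\in\Pi_\gamma$ such that

$$\Psi(\pi_1,\pi_2;b)>c\gamma/2,\qquad\text{where }b:=B\bar q/4. \tag{9}$$

*Proper learners.* Take $\tilde p=0$, so that $\Delta_0=\theta\Delta$. Then $\bar q$ is a mixture with $\Delta(\bar q)\le\gamma$. Since $B<G(\gamma)$, some pair in $\Pi_\gamma$ has $\Psi(\pi_1,\pi_2;B\bar q)>c\gamma$. Monotonicity gives (9).

*Arbitrary learners (part 3).* Both $G$ and the set of neighbors depend only on $P_X$ and the gaps. We may therefore assume that $\nu$ is realizable. Work in the finite-dimensional space of functions of $(x,a)$ that are constant in $x$ on each cell, discarding null cells. Define

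$$\mathcal W:=\Big\{b'\ge0:\max_{\pi,\pi'\in\Pi_\gamma}\Psi(\pi,\pi';b')\le c\gamma\Big\},$$

$$\mathcal K:=\Big\{\sum_\pi w(\pi)\pi:\ w\ge0,\ \sum_\pi w(\pi)\big(\Delta(\pi)+\gamma\big)\le B\gamma\Big\}.$$

By adding weight to $\pi^\star$, we see that each element of $\mathcal K$ is at most $Bq$ for some mixture with $\Delta(q)\le\gamma$. Since $B<G(\gamma)$, the two sets are disjoint.

The set $\mathcal K$ is compact, convex and contains $0$. The set $\mathcal W$ is nonempty, closed, convex and upward closed. Strict separation gives a function $p\ge0$ which, after scaling, satisfies

$$\langle b'p\rangle\ge B\gamma\ \text{ for }b'\in\mathcal W,\qquad\langle\pi p\rangle\le\Delta(\pi)+\gamma\ \text{ for }\pi\in\Pi. \tag{10}$$

Put $\bar p=\min\{p,8/c\}$ and $\tilde p=(1-\pi^\star)\bar p$. This raises losses only on actions that $\pi^\star$ does not take. By realizability, $\Delta_0(q)\ge\theta\langle q\tilde p\rangle\ge0$ for every kernel $q$. Inequality (8) follows from (10).

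Replace $\bar q$ by its average on each cell. This leaves its integrals against cell-constant functions unchanged, and no others are used below. We have

$$\langle\bar q\bar p\rangle\le\langle\bar q\tilde p\rangle+\langle\pi^\star p\rangle\le2\gamma,\qquad\text{so}\qquad\langle b\bar p\rangle\le B\gamma/2 .$$

By (10), the function $b'=b\,\mathbf 1\{p\le8/c\}$ is not in $\mathcal W$. Some pair in $\Pi_\gamma$ therefore satisfies

$$c\gamma<\Psi(\pi_1,\pi_2;b')\le\Psi(\pi_1,\pi_2;b)+\big\langle(\pi_1+\pi_2)\mathbf 1\{p>8/c\}\big\rangle .$$

By Markov's inequality and (10), the last term is at most $c\gamma/2$. This proves (9).

**Step 2: a perturbation that is hard to detect.** With $\Psi=\Psi(\pi_1,\pi_2;b)$, define

$$h:=\frac{c\gamma}{16\Psi}\cdot\frac{\pi_1-\pi_2}{|\pi_1-\pi_2|+b}.$$

By (9), $|h|\le1/8$. Moreover,

$$\langle(\pi_1-\pi_2)h\rangle=\frac{c\gamma}{16},\qquad t\langle\bar qh^2\rangle\le\frac{4t}B\Big(\frac{c\gamma}{16\Psi}\Big)^2\Psi\le\frac c{32}. \tag{11}$$

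Write $e(\pi):=|\langle(\pi-\pi^\star)h\rangle|$. One of $\pi_1,\pi_2$ has $e(\pi)\ge c\gamma/32=4\theta\gamma$.

**Step 3: calibration.** After possibly scaling $h$ down, we find $\varepsilon\ge\gamma$ and $\pi^\circ\in\Pi$ with

$$e(\pi^\circ)-\Delta_0(\pi^\circ)\ge\theta\varepsilon, \tag{12}$$

such that the instances $\nu_\pm$ with means $\mu_0\pm h$ are $(\varepsilon,\kappa)$-neighbors of $\nu$. Write $R_\pm$ and $\Delta_\pm$ for their risks and gaps.

*Deterministic policies.* Take $\varepsilon=\gamma$. By (8), $\Delta_0\le3\theta\gamma$ on $\Pi_\gamma$, which gives (12). Since $|\pi_1-\pi_2|=1$ on the support of $h$, every policy has $e(\pi)\le\langle|h|\rangle=c\gamma/16$. Thus $|\Delta_\pm-\Delta_0|\le c\gamma/8$ on $\Pi$. By (8), both instances are $(\gamma,1/\theta)$-neighbors.

*Stochastic policies.* Here $\Delta_0=\theta\Delta$. The perturbation may affect distant policies strongly, so we choose the scale by a pigeonhole argument. Let

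$$\lambda_j:=\max_{\pi\in\Pi}\frac{e(\pi)}{\Delta(\pi)+2^j\gamma},\qquad k:=\lceil\log_2(8/\gamma)\rceil .$$

Step 2 gives $\lambda_0\ge2\theta$. Also $e(\pi)\le2\lambda_0$ for all $\pi$, so $\lambda_k\le\lambda_0/4$. Since $(1-\frac1{2k})^k\ge\frac12$, there is a first $j<k$ with $\lambda_{j+1}\le(1-\frac1{2k})\lambda_j$. For this $j$, we have $\lambda_j\ge\lambda_0/2\ge\theta$.

Set $\varepsilon=2^j\gamma$ and multiply $h$ by $\theta/\lambda_j\le1$. The policy attaining $\lambda_j$ now satisfies (12), and every policy satisfies

$$e(\pi)\le\theta\Big(1-\frac1{2k}\Big)\big(\Delta(\pi)+2\varepsilon\big).$$

Consequently,

$$\frac\theta{2k}\Delta(\pi)-2\theta\varepsilon\le R_\pm(\pi)-R_\pm(\pi^\star)\le2\theta\Delta(\pi)+2\theta\varepsilon .$$

In particular, $0\le\Delta_\pm(\pi^\star)\le2\theta\varepsilon$. Adding this to the display shows that both instances are $(\varepsilon,2k/\theta)$-neighbors.

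**Step 4: Le Cam's argument.** Change the sign of $h$ if necessary, so that $e(\pi^\circ)=\langle(\pi^\star-\pi^\circ)h\rangle$. For every available kernel $q$,

$$\begin{aligned}\Delta_+(q)+\Delta_-(q)&\ge R_+(q)-R_+(\pi^\circ)+R_-(q)-R_-(\pi^\star)\\&=2\Delta_0(q)-\Delta_0(\pi^\circ)+e(\pi^\circ)\ \ge\ \theta\varepsilon .\end{aligned}$$

So for one sign $\sigma$, the event $E=\{\sum_{i\le t}\Delta_\sigma(q_i)\ge\theta\varepsilon t/2\}$ has probability at least $1/2$ under $\nu_0$.

All means lie in $[-\frac34,-\frac14]$. By the chain rule and (11), the laws of the history, including the learner's randomness, satisfy

$$\mathrm{KL}(\mathbb P_{\nu_0}\|\mathbb P_{\nu_\sigma})\le\tfrac{16}3\,t\langle\bar qh^2\rangle\le c/6 .$$

Pinsker's inequality gives $\mathbb P_{\nu_\sigma}(E)\ge1/4$. Hence

$$\mathbb E_{\nu_\sigma}\big[(\mathrm{Regret}_t)_+\big]\ge\theta\varepsilon t/8=2^{-10}c\,\varepsilon t.\qquad∎$$

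## Appendix B. Bounds on the design cost

**Proof of Proposition 4.7.** We localize the low-variance design of Dudík et al. (2011). Let $q_0$ be the uniform mixture on $\Pi_\gamma$, and let $E=\{(x,a):x\in D_\gamma,\ q_0(a\mid x)>0\}$. Choose $q$ to maximize $\langle\mathbf 1_E\log(q/q_0)\rangle$ over mixtures of $\Pi_\gamma$. The integrand is at most $\log N$, so the objective is upper semicontinuous. The maximum therefore exists, and it is nonnegative.

For $\pi\in\Pi_\gamma$ and $0<\lambda\le\frac12$, optimality gives

$$\Big\langle\mathbf 1_E\,\lambda^{-1}\log\big(1+\lambda(\pi/q-1)\big)\Big\rangle\le0 .$$

Let $\lambda\downarrow0$. Monotone convergence yields $\langle\mathbf 1_E\,\pi/q\rangle\le\langle\mathbf 1_E\rangle\le KP_X(D_\gamma)$. For $\pi,\pi'\in\Pi_\gamma$, we have $(\pi-\pi')^2\le(\pi+\pi')\mathbf 1_E$, and so

$$\Psi(\pi,\pi';Bq)\le2KP_X(D_\gamma)/B .$$

Since $\Delta(q)\le\gamma$, the claim follows. ∎

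**Proof of Proposition 4.9.** For part 1, choose one member of $\Pi_\gamma$ from each group that meets $\Pi_\gamma$, and let $q$ be their uniform mixture. Then $\Delta(q)\le\gamma$, and $\pi\le J\rho q$ for every $\pi\in\Pi_\gamma$. For $\pi,\pi'\in\Pi_\gamma$,

$$B\,\Psi(\pi,\pi';Bq)\le2\Big\langle\frac{(\pi-\pi^\star)^2}q\Big\rangle+2\Big\langle\frac{(\pi'-\pi^\star)^2}q\Big\rangle\le4J\rho A\gamma^\beta .$$

For part 2, let $q$ be an optimal design and $B=G(\gamma)$. Both $|\pi-\pi^\star|$ and $q$ are at most $\rho\pi$, so $|\pi-\pi^\star|+Bq\le2\rho B\pi$. Therefore

$$\chi^2(\pi^\star\|\pi)\le2\rho B\,\Psi(\pi,\pi^\star;Bq)\le2c\rho\,\gamma\,G(\gamma).\qquad∎$$
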